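# JUMP CURVES ON A FIXED DESIGN: THE EXACT RISK OF A TYPICAL DESIGN AND OF THE BEST ONE

Claude

*Autonomous unpublished manuscript*

SUMMARY. We study uniform estimation of the jump location curve of a bivariate regression function when the design is held fixed. The curve belongs to a known Hölder class of order $\gamma>1$, and the errors need no moments. For all but a vanishing proportion of the designs with one point in each cell of a fine partition, the minimax risk is asymptotic to $Q(\log n/n)^{\gamma/(\gamma+1)}$, provided that the errors have a density or the jump is constant. We determine $Q$. It involves the power $D$ of a Hellinger affinity, where $D$ measures the freedom of a curve to seek out gaps in the design; $D=4$ when $\gamma=2$. One estimator attains $Q$ without knowing the error law, and knowing only a modulus of continuity for the background and the jump. For a constant jump and symmetric errors whose laws on the two sides overlap, we also find the smallest constant over all designs, and a design that attains it.

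*Key words and phrases.* Jump regression; fixed design; exact minimax constant; optimal design; edge detection.

## 1. Introduction

A surveyor who maps a fault from boreholes has only one set of holes. Even if the sites were drawn at random, they were drawn once. A guarantee of accuracy should therefore hold for those sites, whatever course the fault takes among them. We ask how good this guarantee can be, and how the sites should be chosen.

We begin with earlier work. Qiu (1997) located a jump curve by rotating a pair of one-sided kernels. His main result, Theorem 2.2 of that paper, assumes a homogeneous fixed design, errors of finite variance, a Lipschitz background and a $C^2$ curve. It gives uniform a.s. consistency for the curve and the jump magnitude, and the rate stated for the curve is $O(n^{-1/8})$. Garlipp and Müller (2007) made the method robust, and Bengs *et al.* (2019) derived confidence bands from it. Henneuse (2024) treated irregular jump sets.

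For Hölder curves of order $\gamma$, the minimax uniform rate under a randomized design is $(\log n/n)^{\gamma/(\gamma+1)}$, whereas a square grid allows nothing better than $n^{-1/2}$ (Korostelev and Tsybakov, 1993). Rates for integrated error were studied by Mammen and Tsybakov (1995), Hall and Raimondo (1998), and Kim and Ohn (2026). Exact constants are known for smooth regression in the uniform norm (Korostelev, 1993; Donoho, 1994). The closest exact result for boundaries is that of Korostelev *et al.* (1995), on the monotone boundary of a uniform random sample. We know of no published exact constant for a noisy jump curve on a fixed design.

The model is that of Qiu (1997):

$$Z_i=g(x_i,y_i)+C(x_i)\mathbf 1\{y_i>\phi(x_i)\}+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The design points $X_i=(x_i,y_i)$ lie in $[0,1]^2$. The functions $g$ and $C$ are continuous, and $C$ has no zero. The errors are i.i.d. with an arbitrary law $F$. We write $\|\cdot\|$ for the supremum over $[a,b]$, where $0<a<b<1$.

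Fix $\gamma>1$, $L>0$ and $0<\kappa<1/2$. Put $q=\lceil\gamma\rceil-1$ and

$$[u]=\sup_{x\ne x'}\frac{|u^{(q)}(x)-u^{(q)}(x')|}{|x-x'|^{\gamma-q}},\qquad \Sigma=\{\phi:[0,1]\to[\kappa,1-\kappa]\ :\ [\phi]\le L\}.$$

Every curve allowed in Qiu's theorem lies in such a class with $\gamma=2$. Let

$$\theta=\frac1{\gamma+1},\qquad h=\Big(\frac{\log n}{n}\Big)^{\theta},\qquad D=1+\sum_{l=0}^q(\gamma-l),\qquad I(z)=\frac{1-z^D}{D}. \tag{1.2}$$

For $c\neq0$, let $p_0,p_1$ be densities of $\varepsilon_1$ and $\varepsilon_1+c$ with respect to a common measure. Their Hellinger affinity is

$$\rho_c(s)=\int_{p_0p_1>0}p_0^sp_1^{1-s},\qquad 0\le s\le1.$$

It is either identically zero, or positive, continuous and log-convex. It is less than 1 on $(0,1)$.

More generally, let $S\subset[0,1]$ be symmetric about $1/2$ and contain $1/2$, and let $\varrho:S\to[0,1]$ satisfy $\varrho(1/2)<1$. For functions $u$ on the line, with positive and negative parts $u_\pm$, define

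$$|u|_\varrho=\sup_{s\in S}\Big\{I(\varrho(s))\int u_++I(\varrho(1-s))\int u_-\Big\},$$

$$Q(\varrho)=\tfrac12\sup\{u(0):[u]\le2L,\ |u|_\varrho\le\theta\}. \tag{1.3}$$

Our constant is $Q=\sup_{a\le x\le b}Q(\rho_{C(x)})$.

The estimator has two stages. The first is a thin, robust version of Qiu's rotated difference. Let $d$ be the largest distance from a point of the square to the design, and let $m=\lceil\log^2n\rceil$. For $x\in[a,b]$ put $\bar x=\lfloor nx\rfloor/n$. For $y,\beta\in n^{-1}\mathbb Z$ with $|\beta|\le\log n$, consider the two rows

$$\big(\bar x+3td,\ y+3td\beta\pm3(1+|\beta|)d\big),\qquad t=-m,\dots,m,$$

provided they lie in the square. Replace each point by the nearest design point. Let $(\tilde\phi(x),\tilde\beta(x))$ be the pair $(y,\beta)$ that maximizes the absolute difference of the two row averages of $\arctan Z_i$. Put $\tilde r(x)=5(1+|\tilde\beta(x)|)d$.

Let $P_0^x$ and $P_1^x$ be the laws of $g(x,\phi(x))+\varepsilon_1$ and $g(x,\phi(x))+C(x)+\varepsilon_1$. Estimate them by the empirical laws $\hat P_0^x,\hat P_1^x$ of the responses at the $m$ design points nearest to $(\bar x,\tilde\phi(x)\mp1/\log n)$. Let $\hat C(x)$ be the root $c$ of $\hat P_1^x\arctan(\cdot-c)=\hat P_0^x\arctan$.

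The second stage compares candidate curves. A *test* is a triple $(T,S,\varrho)$. Here $T$ is continuous, compactly supported and piecewise linear with rational vertices, $S\subset(0,1)$ is a finite set of rationals as above, and $\varrho$ takes rational values in $(0,1)$. The *slack* of the test at $(P_0,P_1)$ is

$$\min_{s\in S}\big\{\varrho(s)-\max(P_1e^{sT},\,P_0e^{-(1-s)T})\big\}.$$

Enumerate the tests. Given integers $k$ and $R=R_k$, define $\hat\phi_k(x)$ as follows.

1. Among those of the first $k$ tests whose slack at $(\hat P_0^x,\hat P_1^x)$ is at least $1/k$, choose one with the least $Q(\varrho)$. Put $r=r(x)=(Q(\varrho)+1/k)h^\gamma$.
2. The *candidates* are the $\psi\in\Sigma$ with $|\psi(x)-\tilde\phi(x)|\le\tilde r(x)$. If there is no test or no candidate, return $\tilde\phi(x)$.
3. With $j=\lfloor x/h\rfloor$ and $W_j=[(j-R)h,(j+R)h]$, put
$$\ell_j(\psi)=\sum_{x_i\in W_j}T(Z_i)\mathbf 1\{y_i\le\psi(x_i)\}.$$
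A candidate $\psi$ *survives* if $\ell_j(\psi')<\ell_j(\psi)$ for every candidate $\psi'$ with $|\psi'(x)-\psi(x)|>2r$.
4. Return the midpoint of the range of the survivors' values at $x$. If nothing survives, return the value at $x$ of a candidate maximizing $\ell_j$.

Finally, $\hat\phi=\hat\phi_k$ for $n_k\le n<n_{k+1}$. The numbers $R_k,n_k$ are chosen in Section 2. Ties are broken by fixed rules. For a given design, $\hat\phi$ depends on finitely many comparisons, so it is measurable.

Our results differ from the earlier ones in three ways. First, they identify the limit of the normalized risk. For example, if $\gamma=2$, the errors are $N(0,\sigma^2)$ and $c=\min_{[a,b]}|C|$, the minimax risk of a typical design satisfying Qiu's assumption is asymptotic to

$$0.481\ldots\times L^{1/3}\big(1-e^{-c^2/(2\sigma^2)}\big)^{-2/3}\Big(\frac{\log n}n\Big)^{2/3}.$$

Second, the worst curve is chosen after the design. It can steer through unusually empty places, and this changes the constant (Remark 2.2). Third, we optimize over the design itself (Theorem 3.1).

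Several ideas are borrowed. The reduction to an extremal problem is due to Korostelev (1993) and Donoho (1994). Estimation through pairwise tests follows Birgé (1983), and Chernoff exponents appear in the minimax theory of Puhalskii and Spokoiny (1998). The exponent $D$ comes from the "connect the dots" problem of Arias-Castro *et al.* (2005) and Arias-Castro (2007). We adapt their covering and interpolation arguments to random error probabilities.

Two limitations should be kept in mind. The second stage uses $\gamma$, $L$ and $\kappa$, and it is a theoretical construction rather than a practical algorithm. Also, we treat only curves that are graphs.

## 2. Exact Risk in the Case of a Typical Design

The following is Qiu's assumption, with a slightly weaker condition on areas.

(A) The square is partitioned into Borel cells $\Delta_1,\dots,\Delta_n$ of diameter $O(n^{-1/2})$ and area $(1+o(1))/n$, uniformly, and $X_i\in\Delta_i$.

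Fix such partitions. Let $\Pi_n$ be the uniform distribution on $\Delta_1\times\dots\times\Delta_n$. It serves only to measure sets of designs. For a design $X$ and an estimator $\check\phi$, put

$$\mathcal R(\check\phi,X)=\sup_{\phi\in\Sigma}E\|\check\phi-\phi\|,\qquad \mathcal R^*(X)=\inf_{\check\phi}\mathcal R(\check\phi,X).$$

The expectation is over the errors alone. The estimators in the infimum may use $X,F,g$ and $C$.

Fix a modulus of continuity $\varpi$. For instance, $\varpi(t)=1/\log(2+1/t)$ serves for all Hölder functions. Let $\mathcal M_k$ consist of the triples $(F,g,C)$ such that $F([-k,k])\ge1/2$, $|g|\le k$, $1/k\le|C|\le k$, and $g,C$ have modulus at most $k\varpi$.

The letter $K$ denotes constants independent of $n$. Taylor's formula and the equivalence of norms on polynomials give, on any interval of unit length,

$$\max_{l\le q}\sup|u^{(l)}|\le K\Big([u]+\int|u|\Big). \tag{2.1}$$

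The total variation distance between $F$ and its shift by $C(x)$ is bounded below. Hence $\sup_x\rho_{C(x)}(1/2)<1$, and (2.1) shows that $0<Q<\infty$.

We first record the properties of the first stage. The proof is in the Appendix.

THEOREM 2.1. *In model (1.1), let $\phi\in\Sigma$ and $d\le n^{-1/3}$. Fix $\delta>0$ and a bounded Lipschitz function $\chi$. With probability $1-o(n^{-2})$, for all $x\in[a,b]$,*

$$|\tilde\phi(x)-\phi(x)|\le\tilde r(x),\qquad |\tilde\beta(x)-\phi'(x)|\le\delta,\qquad|\hat C(x)-C(x)|\le\delta,$$

*and $|\hat P_e^x\chi-P_e^x\chi|\le\delta$ for $e=0,1$. The bound is uniform over such designs, over $\Sigma$, and over each $\mathcal M_k$.*

REMARK 2.1. Under (A), this gives $\|\tilde\phi-\phi\|=O(n^{-1/2})$ and $\|\hat C-C\|\to0$ a.s., without any knowledge of $\gamma,L,\kappa$ or $\varpi$. So the conclusions of Qiu's theorem hold without moment or Lipschitz conditions. The order $n^{-1/2}$ is the familiar minimax limit on a square grid, where horizontal lines between two consecutive rows cannot be distinguished.

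We now state the main result.

THEOREM 2.2. *The numbers $R_k,n_k$ can be chosen, depending only on $\gamma,L,\kappa,a,b,\varpi$ and the partitions, so that the following holds. Let $F$ be arbitrary, let $g$ and $C$ have modulus of continuity $O(\varpi)$, and let $C$ have no zero.*

*(i) Let $\phi\in\Sigma$. For every sequence of designs satisfying (A), $\|\hat\phi-\phi\|=O(n^{-1/2})$ a.s. For almost every sequence of designs drawn from the laws $\Pi_n$, $\|\hat\phi-\phi\|=O(h^\gamma)$ a.s.*

*(ii) For each $Q'>Q$, we have $\mathcal R(\hat\phi,X)\le Q'h^\gamma$ on a set of designs whose $\Pi_n$-probability tends to 1.*

*(iii) Suppose that $F$ has a Lebesgue density or that $C$ is constant. For each $Q'<Q$, we have $\mathcal R^*(X)\ge Q'h^\gamma$ on a set of designs whose $\Pi_n$-probability tends to 1.*

PROOF OF (i) AND (ii). Since $|\hat\phi-\tilde\phi|\le\tilde r$, the first assertion follows from Theorem 2.1. In Steps 1–4 we fix $k$. All bounds there are uniform over $\Sigma$ and $\mathcal M_k$.

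*Step 1. Reduction to comparisons.* Let $\mathcal E$ be the event that, for every $x$, $\phi$ is a candidate and the slacks of the first $k$ tests are estimated within $1/(2k)$. By Theorem 2.1, $P(\mathcal E^c)=o(n^{-2})$.

Two survivors differ by at most $2r$ at $x$, since otherwise each would score more than the other. So the error is at most $r$ when $\phi$ survives. Every survivor is also within $2r$ of every maximizing candidate at $x$. Hence the value returned in item 4 is always within $2r$ of that of a maximizer.

Choose an integer $R$ and $\nu\in(0,1)$ for which Lemma 2(a) holds for each of the first $k$ tests. By a union bound, it suffices to treat one test $(T,S,\varrho)$. For $\phi,\psi\in\Sigma$ put

$$u(t)=h^{-\gamma}(\psi-\phi)((j+t)h),\qquad \|\psi-\phi\|_j=|u\mathbf 1_{[-R,R]}|_\varrho .$$

Then $[u]\le2L$. Let $B=D+7$. Applying Lemma 2(a) to $u$ and to $\theta u/B$ gives, for $jh\le x\le(j+1)h$,

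$$\begin{aligned}\|\psi-\phi\|_j\le\theta+4\nu&\ \Longrightarrow\ |\psi(x)-\phi(x)|\le2r,\\ \|\psi-\phi\|_j\le B&\ \Longrightarrow\ |\psi(x)-\phi(x)|\le2rB/\theta.\end{aligned}\tag{2.2}$$

*Step 2. A finite net.* The *jet* of $\phi$ at $j$ is the integer vector

$$p_j(\phi)=\big(\lfloor h^{l-\gamma}\phi^{(l)}(jh)\rfloor\big)_{0\le l\le q}.$$

There are $O(h^{1-D})$ jets at each $j$. For curves with a given jet, $h^{-\gamma}\phi((j+t)h)$ is a fixed polynomial plus a member of a fixed compact subset of $C[-R,R]$. For $\delta>0$, split these curves into a bounded number of classes of uniform diameter at most $\delta h^\gamma$ on $W_j$. Choose a representative from each class, and write $\bar\phi$ for that of $\phi$.

By (2.1), for a given $\bar\phi$ only boundedly many $\bar\psi$ have $\|\bar\psi-\bar\phi\|_j\le B$. For small $\delta$, passing to representatives changes $\|\psi-\phi\|_j$ by at most $\nu$.

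Put $\eta=\nu/(3\sup|T|-\log\min\varrho)$. Since $nh^{\gamma+1}=\log n$, the *band* $\{x\in W_j,\ |y-\bar\phi(x)|\le\delta h^\gamma\}$ contains on average at most $5R\delta\log n$ design points. It contains more than $\eta\log n$ with $\Pi_n$-probability at most $(5eR\delta/\eta)^{\eta\log n}$. There are $O(h^{-D})$ bands. So we can fix $\delta$ such that, with $\Pi_n$-probability $1-o(n^{-2})$,

$$\text{every band contains at most }\eta\log n\text{ design points}. \tag{2.3}$$

*Step 3. Error probabilities for a fixed design.* Assume (2.3). Call $j$ *safe* if the test has slack at least $1/(2k)$ at $(P_0^x,P_1^x)$ for some $x\in[jh,(j+1)h]$. This is a deterministic property. On $\mathcal E$, the test is chosen only at safe $j$, and for large $n$ all candidates and their representatives are within $1/\log n$ of $\phi$ on $W_j$.

Take a safe $j$ and a design point over $W_j$ within that distance of the curve. By continuity, for large $n$ and all $s\in S$,

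$$Ee^{sT(Z_i)}\le\varrho(s)\ \text{ if }y_i>\phi(x_i),\qquad Ee^{-sT(Z_i)}\le\varrho(1-s)\ \text{ if }y_i\le\phi(x_i).$$

For two representatives, let $N_+$ and $N_-$ count the design points over $W_j$ with $\bar\phi<y\le\bar\psi$ and with $\bar\psi<y\le\bar\phi$, respectively. Put

$$w(\bar\phi,\bar\psi)=\min_{s\in S}\varrho(s)^{N_+}\varrho(1-s)^{N_-}.$$

If $\ell_j(\psi)\ge\ell_j(\phi)$, then (2.3) gives $\ell_j(\bar\psi)-\ell_j(\bar\phi)\ge-2\eta\sup|T|\log n$. At most $\eta\log n$ of the counted points lie between $\phi$ and $\bar\phi$. Each of them costs at most a factor $e^{\sup|T|}/\min\varrho$ in the exponential moment. For safe $j$ and $\bar\psi$ within $1/\log n$ of $\phi$, Markov's inequality therefore gives

$$P\{\ell_j(\bar\psi)-\ell_j(\bar\phi)\ge-2\eta\sup|T|\log n\}\le n^\nu w(\bar\phi,\bar\psi). \tag{2.4}$$

Let $w_j(p)$ be the sum of $w(\bar\phi,\bar\psi)$ over the pairs at $j$ for which $\bar\phi$ has jet $p$ and $\|\bar\psi-\bar\phi\|_j\ge\theta+3\nu$. Let $w^*$ be the sum over all $j$ and all pairs with $\|\bar\psi-\bar\phi\|_j\ge B-1$. Consider the conditions

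$$\sup_{\phi\in\Sigma}\sum_jw_j(p_j(\phi))\le Kn^{-2\nu}\log^3n, \tag{2.5}$$

$$w^*\le n^{-3}. \tag{2.6}$$

By (2.2) and (2.4), they have the following consequences, simultaneously at all $x$ where the test is chosen.

- Under (2.5), with probability $1-o(1)$, $\phi$ survives and the error is at most $r$.
- Under (2.6), with probability $1-o(n^{-2})$, every maximizer $\psi$ has $\|\psi-\phi\|_j\le B$. The error is then at most $K_0r$, where $K_0=2+2B/\theta$ does not depend on $k$.

*Step 4. Most designs satisfy (2.5) and (2.6).* In this step expectations refer to $\Pi_n$. Let $\pi_{i\pm}$ be the probability that $X_i$ is counted in $N_\pm$. With $u$ the rescaled difference $\bar\psi-\bar\phi$, we have $\sum_i\pi_{i\pm}=(1+o(1))\log n\int_{-R}^Ru_\pm$. By independence,

$$Ew^D\le\min_s\prod_i\big\{1-\pi_{i+}(1-\varrho(s)^D)-\pi_{i-}(1-\varrho(1-s)^D)\big\}.$$

Hence

$$(Ew^D)^{1/D}\le n^{-(1-o(1))\|\bar\psi-\bar\phi\|_j}. \tag{2.7}$$

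There are $O(n^{2\theta D})$ pairs in all, and $2\theta<1$. So $w^*$ has $L^D$ norm $o(n^{-6})$, and (2.6) fails with probability $o(n^{-3})$. Only boundedly many terms of $w_j(p)$ do not occur in $w^*$. Minkowski's inequality now gives, for large $n$,

$$(Ew_j(p)^D)^{1/D}\le hn^{-2\nu}. \tag{2.8}$$

The cells have diameter $o(h)$. So the families $w_j(\cdot)$ are independent as $j$ runs through a residue class modulo $2R+1$. By Lemma 3, (2.5) holds with probability tending to 1.

*Step 5. Letting $k$ grow.* Choose increasing $n_k$ so that the following hold for $n\ge n_k$, uniformly over $\Sigma$ and $\mathcal M_k$.

- Outside a set of designs of probability $1/k$, with error probability at most $1/k$, $\mathcal E$ holds and $|\hat\phi_k-\phi|\le r$ wherever a test is chosen.
- The same is true with $K_0r$ in place of $r$, and with $n^{-2}$ in place of both probabilities.

The given triple $(F,g,C)$ lies in $\mathcal M_k$ for large $k$. Take $Q<Q''<Q'$. By Lemma 1, for large $k$, on $\mathcal E$ a test is chosen at every $x$ and $r(x)\le Q''h^\gamma$. Two applications of the Borel–Cantelli lemma finish (i). The error never exceeds 1, so outside the two exceptional sets of designs,

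$$\mathcal R(\hat\phi,X)\le Q''h^\gamma(1+K_0/k)+n^{-2}.$$

This proves (ii). ∎

PROOF OF (iii). Choose $x_0\in[a,b]$ such that $\rho=\rho_{C(x_0)}$ has $Q(\rho)>Q'>0$. By Lemma 2(b), there is a function $u$ supported in some $(-R,R)$ with $u(0)>2Q'$, $[u]<2L$ and $|u|_\rho<\theta$. The *lens* at $\xi$ along a curve $\phi_0$ is the union of the two sets

$$\mathcal L_\pm=\Big\{(x,y):-\tfrac12h^\gamma u_\pm\Big(\frac{x-\xi}h\Big)<y-\phi_0(x)\le\tfrac12h^\gamma u_\pm\Big(\frac{x-\xi}h\Big)\Big\}. \tag{2.9}$$

Now let $N_\pm$ count the design points in $\mathcal L_\pm$. We shall steer $\phi_0$ through many lenses with small counts.

*Step 1. The target counts.* Put $\lambda_\pm=\int u_\pm$, and let $s^*$ minimize $\lambda_+\rho(s)^D+\lambda_-\rho(1-s)^D$. With $0\log0=0$ and $0^0=1$, define

$$z_+=\rho(s^*)^D,\qquad z_-=\rho(1-s^*)^D,\qquad\mu_\pm=\lambda_\pm z_\pm,$$

$$\Gamma=-\frac1D\sum_\pm\mu_\pm\log z_\pm,\qquad\Lambda=\sum_\pm\lambda_\pm(1-z_\pm+z_\pm\log z_\pm).$$

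Then $\Gamma,\Lambda\ge0$ and $\Lambda+D\Gamma=D|u|_\rho<D\theta$. Fix $\alpha$ with $\Gamma<\alpha<\theta-\Lambda/D$. We claim that

$$\min_s\rho(s)^{\mu_+}\rho(1-s)^{\mu_-}=e^{-\Gamma}. \tag{2.10}$$

This is trivial if $\rho\equiv0$. Otherwise fix $s$, and put $v_+=\log\{\rho(s)/\rho(s^*)\}$ and $v_-=\log\{\rho(1-s)/\rho(1-s^*)\}$. Compare $s^*$ with $s^*+t(s-s^*)$. Minimality and log-convexity give

$$\mu_++\mu_-\le\mu_+e^{tDv_+}+\mu_-e^{tDv_-},\qquad0\le t\le1.$$

Differentiating at $t=0$ yields $\mu_+v_++\mu_-v_-\ge0$, which proves (2.10).

For a small $\eta>0$, call a lens *sparse* if $|N_\pm-\mu_\pm\log n|\le\eta\mu_\pm\log n$ for both signs. Let $J$ be the interval that Lemma 4 provides for this $\eta$. Take as many disjoint blocks of length $H=n^{-\alpha}$ as fit into $J$.

*Step 2. Many nearly disjoint lenses.* In a given block, let $\xi$ run through a grid of spacing $2Rh$ in the middle quarter. Let $P$ run through the polynomials of degree at most $q$ such that

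$$P^{(l)}(\xi)\in(\log n)^{2q}h^{\gamma-l}\mathbb Z,\qquad|P^{(l)}(\xi)|\le H^{\gamma-l}/\log n,\qquad0\le l\le q.$$

The number of lenses at $\xi$ along $1/2+P$ is $(H/h)^Dn^{o(1)}=n^{D(\theta-\alpha)+o(1)}$.

Lenses with different $\xi$ are disjoint. Two distinct lenses with the same $\xi$ overlap only where $|\sum_lk_lt^l/l!|\le K(\log n)^{-2q}$. Here $t=(x-\xi)/h$, and the $k_l$ are integers, not all zero. Factoring the polynomial shows that these $t$ have measure $O(\log^{-2}n)$. So the overlap has area $o(1/n)$.

Each $X_i$ falls in a given lens with probability $O(n^{1/2}h^\gamma)$. This is $o(1)$ because $\gamma>1$.

*Step 3. A block contains a sparse lens.* For a lens, put $G=z_+^{N_+}z_-^{N_-}$. This is a product $\prod_iG_i$ of independent factors with $EG_i=1-o(1)$, and $EG=n^{-D|u|_\rho+o(1)}$.

Under the law with density $G/EG$ with respect to $\Pi_n$, the design points remain independent. Each $N_\pm$ is then a sum of independent indicators, with mean $(1+o(1))\mu_\pm\log n$. Put $U=G\mathbf 1\{\text{sparse}\}/EG$. Chebyshev's inequality and the definition of sparseness give

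$$EU=1-o(1),\qquad U\le n^{\Lambda+\eta D\Gamma+o(1)}.$$

For two distinct lenses, $\operatorname{cov}(G_i,G_i')\le E(1-G_i)(1-G_i')$. This is at most the probability that $X_i$ lies in both lenses. By Step 2,

$$EUU'\le\frac{EGG'}{EG\,EG'}\le1+o(1).$$

Take $\eta$ so small that $\Lambda+\eta D\Gamma<D(\theta-\alpha)$. The average of $U$ over the lenses of a block then has mean $1-o(1)$ and variance $o(1)$. So each block contains a sparse lens with probability $1-o(1)$, uniformly. By Markov's inequality, with probability tending to 1, at least half of the blocks contain one.

*Step 4. Joining the lenses.* Fix such a design, and choose one sparse lens in each of these blocks. Multiply its polynomial by a fixed smooth cutoff, rescaled to have support inside the block and to equal 1 on the middle half. Let $\phi_0$ be $1/2$ plus the sum of these products. The $l$th derivative of $\phi_0-1/2$ is $O(H^{\gamma-l}/\log n)$ for $l\le q+1$. Hence $[\phi_0]=O(1/\log n)$.

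The chosen lenses all lie along $\phi_0$, and their number is of order $n^\alpha$. By (2.10), each contributes at least $n^{-(1+\eta)(\Gamma+\eta\mu_++\eta\mu_-)}$ to the sum in Lemma 4. Since $\alpha>\Gamma$, that sum tends to infinity if $\eta$ is small. The lemma gives $\mathcal R^*(X)\ge(1-o(1))u(0)h^\gamma/2$. ∎

REMARK 2.2. The constant $Q$ cannot be found by averaging over the design. If the curve is fixed before the design is drawn, first moments and Markov's inequality replace Lemma 3 in the upper bound. The proof then works with $1-z$ in place of $I(z)$. Since $1-z>I(z)$ for $z<1$, formula (4.1) shows that the resulting constant is strictly smaller for symmetric errors. The difference is the price of a guarantee that holds for every curve on the design actually used.

## 3. More General Designs

We now drop (A) and allow any $n$ points of the square. Let $V=(b-a)(1-2\kappa)$, the area of the rectangle in which the curve is sought. Define $Q_0(\varrho)$ by (1.3), with $I$ replaced by

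$$I_0(z)=V^{-1}\log(1/z).$$

THEOREM 3.1. *Let $C\equiv c\ne0$, and let $g$ have modulus of continuity $O(\varpi)$. Suppose that $\rho_*=\min_s\rho_c(s)>0$, and regard $\rho_*$ as a constant function. Then*

$$Q_0(\rho_*)\le\liminf_{n\to\infty}h^{-\gamma}\inf_X\mathcal R^*(X)\le\limsup_{n\to\infty}h^{-\gamma}\inf_X\mathcal R^*(X)\le Q_0(\rho_c).$$

*The upper bound is achieved by a design and an estimator that do not depend on $F$, $g$ or $c$. If $F$ is symmetric, the two bounds coincide.*

PROOF. *Lower bound.* Let $0<Q'<Q_0(\rho_*)$. Lemma 2(b) gives a compactly supported $u$ with $u(0)>2Q'$, $[u]<2L$ and $I_0(\rho_*)\lambda<\theta$, where $\lambda=\int|u|$.

Put $H=h\log n$ and $M=\lfloor(b-a)/H\rfloor-2$. Take $t$ uniform on $[0,1]$ and, independently, $y$ uniform on $[\kappa+h,1-\kappa-h]$. Consider the lenses at $\xi_j=a+(j+t)H$, $1\le j\le M$, along $\phi_0\equiv y$. A given point lies in one of them with probability at most

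$$\frac{\lambda h^{\gamma+1}}{H(1-2\kappa-2h)}.$$

So for every design, some $(t,y)$ makes the average count per lens at most $(1+o(1))\lambda V^{-1}\log n$. By Jensen's inequality, the sum in Lemma 4 is then at least

$$M\,(e^{-\eta}\rho_*)^{(1+o(1))\lambda V^{-1}\log n}=n^{\theta-\lambda I_0(\rho_*)-\eta\lambda/V+o(1)}.$$

This tends to infinity for small $\eta$, uniformly in the design.

*Upper bound.* Put $V_n=V(1+1/\sqrt{\log n})$. In $[a-\sqrt h,b+\sqrt h]\times[\kappa,1-\kappa]$, place a rectangular lattice with horizontal and vertical spacings

$$h/\sqrt{\log n}\qquad\text{and}\qquad V_nh^\gamma/\sqrt{\log n}.$$

For large $n$, this leaves at least $n/(2\sqrt{\log n})$ points unused. Spread them over the square so that $d\le n^{-1/3}$. Use the estimator of Section 1 with $I_0$ in place of $I$, summing over lattice points only in $\ell_j$.

Apart from Theorem 2.1, the proof of Theorem 2.2(ii) uses the design only through (2.3), (2.5) and (2.6). We verify these. A band contains at most

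$$(2R\sqrt{\log n}+1)(2\delta V^{-1}\sqrt{\log n}+1)$$

lattice points, so (2.3) holds for small $\delta$.

By (2.1), the rescaled difference $u$ of two representatives is Lipschitz on $[-R,R]$ with constant $K(1+\int_{-R}^R|u|)$. Counting column by column gives

$$N_\pm\ge V^{-1}\log n\Big\{\int_{-R}^Ru_\pm-o(1)\Big(1+\int_{-R}^R|u|\Big)\Big\}.$$

Thus $w(\bar\phi,\bar\psi)\le n^{-(1-o(1))\|\bar\psi-\bar\phi\|_j}$ whenever $\|\bar\psi-\bar\phi\|_j\ge\theta$. This is a deterministic form of (2.7). The same summations give (2.6) and $w_j(p)\le hn^{-2\nu}$. There are $O(1/h)$ windows, so (2.5) follows.

*Symmetric errors.* Reflection gives $\rho_c(s)=\rho_c(1-s)$. By log-convexity, $\rho_*=\rho_c(1/2)$. Hence $|u|_{\rho_c}=I_0(\rho_*)\int|u|$, and the bounds coincide. ∎

REMARK 3.1. The optimal lattice is much finer vertically than horizontally, and it violates (A). We do not determine the smallest constant among designs that satisfy (A).

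## 4. Some Numerical Results

Let $F$ be symmetric, and put $\bar\rho=\sup_{[a,b]}\rho_{C(x)}(1/2)$. Rescaling (1.3) gives

$$Q=A_\gamma L^{\theta}\Big(\frac{\theta}{2I(\bar\rho)}\Big)^{\gamma\theta},\qquad A_\gamma=\sup\Big\{u(0):[u]\le1,\int|u|\le1\Big\}. \tag{4.1}$$

The same formula with $I_0$ gives $Q_0$. For $\gamma=2$, the extremal problem is a variant of the control problem of Fuller (1960). We include its solution for completeness and claim no novelty for it.

PROPOSITION 4.1. *Let $\omega=0.1197\ldots$ be the root in $(0,1)$ of $(1-\omega)^3=4\sqrt2\,\omega\sqrt{1+\omega^2}$. Then $A_2=m_*^{-2/3}$, where*

$$m_*=\frac{2(3+\omega^2)}{3\sqrt{1+\omega^2}}=1.9953\ldots$$

PROOF. By scaling, we must show that $m_*$ is the least value of $\int|u|$ subject to $u(0)=1$ and $|u''|\le1$. We may take $u$ even.

Put $t_0=\sqrt{1+\omega^2}$. Define an even function $v$ by $v(t)=1-t^2/2$ on $[0,t_0]$, by $v(t)=(2t_0-t)^2/2-\omega^2$ on $[t_0,2t_0]$, and recursively by $v(2t_0+\omega t)=-\omega^2v(t)$. Set $v=0$ from $2t_0/(1-\omega)$ on. Summing a geometric series,

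$$\int|v|=\frac{2\{(1-\omega^2)t_0+4\sqrt2\,\omega^3/3\}}{1-\omega^3}=m_*.$$

On $[t_0,t_1]$, where $t_1=(2+\omega)t_0$, we have $v''=1$. There $v$ is positive for a length $p=t_0-\sqrt2\omega$ and then negative for a length $p'=\omega(\sqrt2+t_0)<p$. Solve $G''=\operatorname{sgn}v$ on $[0,t_1]$ with $G(t_0)=G(t_1)=0$. Then

$$G'(t_0)=-\frac{p^2+2pp'-p'^2}{2(p+p')}<0,\qquad G'(t_1)=\frac{p^2-2pp'-p'^2}{2(p+p')}.$$

The equation for $\omega$ says that $G'(t_1)=-\omega G'(t_0)$. It follows that $G>0$ on $[0,t_0)$ and $G<0$ on $(t_0,t_1)$.

Extend $G$ by $G(2t_0+\omega t)=-\omega^2G(t)$ for $t\ge t_0$, and by zero beyond the support of $v$. The extension is $C^1$, with $G''=\operatorname{sgn}v$ and $v''=-\operatorname{sgn}G$ a.e. Integrating by parts,

$$\int_0^\infty|u|\ge\int_0^\infty uG''=-G'(0)+\int_0^\infty u''G\ge-G'(0)-\int_0^\infty|G|.$$

Equality holds for $u=v$. ∎

For $\gamma=2$ and symmetric errors, the two constants are therefore

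$$Q\approx0.4815\,\frac{L^{1/3}}{(1-\bar\rho^{\,4})^{2/3}},\qquad Q_0\approx0.1911\,\frac{L^{1/3}V^{2/3}}{\{\log(1/\bar\rho)\}^{2/3}}.$$

For normal errors and a constant jump $c$, we have $\bar\rho=e^{-c^2/(8\sigma^2)}$, which gives the following values.

| $c/\sigma$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Typical design, $Q/L^{1/3}$ | 0.90 | 0.53 | 0.49 | 0.48 |
| Best design, $Q_0/(L^{1/3}V^{2/3})$ | 0.76 | 0.30 | 0.18 | 0.12 |

On a typical design, increasing $c/\sigma$ beyond 2 gains less than ten per cent, because the gaps in the design then dominate. On the best design the constant continues to fall.

REMARK 4.1. If $u(0)=1$ and $|u''|\le1$, comparison with a parabola gives $\int u_+\ge4\sqrt2/3$. Also $|u|_{\rho_c}\ge I_0(\rho_*)\int u_+$. So for $\gamma=2$, even with asymmetric errors, the ratio of the two bounds in Theorem 3.1 is at most $\{3m_*/(4\sqrt2)\}^{2/3}<1.04$.

## Appendix

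Lemmas 1 and 2 hold for $I$. They also hold for $I_0$, with the same proofs, when the affinities are positive.

LEMMA 1. *Fix $F,g,C$ and $Q'>Q$. There is $k_0$ with the following property. For every $|v|\le\max|g|$ and $c\in C([a,b])$, one of the first $k_0$ tests has $Q(\varrho)<Q'$ and has slack at least $2/k_0$ at the laws $(P_0,P_1)$ of $v+\varepsilon_1$ and $v+c+\varepsilon_1$.*

PROOF. Slack is continuous in $(v,c)$. By compactness, it suffices to find for each $(v,c)$ a test with positive slack and $Q(\varrho)<Q'$.

Let $0<\eta<1$. Take $S$ fine enough, and $\varrho(s)\in(\rho_c(s),1)$ rational and close enough to $\rho_c(s)$, that $|u|_\varrho\ge(1-\eta)|u|_{\rho_c}$ for all $u$. This is possible because $I\circ\rho_c$ is uniformly continuous and $|u|_{\rho_c}\ge I(\rho_c(1/2))\int|u|$. Then $Q(\varrho)\le Q(\rho_c)/(1-\eta)$, which is less than $Q'$ for small $\eta$.

Let $T$ be the log likelihood ratio of $P_0$ to $P_1$, truncated to $[-M,M]$. Then

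$$P_1e^{sT}\le\rho_c(s)+e^{-sM},\qquad P_0e^{-(1-s)T}\le\rho_c(s)+e^{-(1-s)M}.$$

The slack is positive for large $M$. It remains positive after approximating $T$ in $L^1(P_0+P_1)$ by a function of the permitted form, bounded by $M$. ∎

LEMMA 2. *(a) Given $\varrho$ and $k$, the following holds for all large $R$ and small $\nu>0$. If $u$ is defined on $[-R,R]$, $[u]\le2L$ and $|u\mathbf 1_{[-R,R]}|_\varrho\le\theta+4\nu$, then $|u|\le2(Q(\varrho)+1/k)$ on $[0,1]$.*

*(b) If $0<Q'<Q(\varrho)$, there is a compactly supported $u$ with $u(0)>2Q'$, $[u]<2L$ and $|u|_\varrho<\theta$.*

PROOF. (a) Otherwise there are counterexamples with $R\to\infty$ and $\nu\to0$. By (2.1) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, together with its first $q$ derivatives. The limit has $[u]\le2L$, and $|u|_\varrho\le\theta$ by Fatou's lemma. Yet $|u(t)|>2Q(\varrho)$ for some $t$. Both constraints are invariant under translation and change of sign, so this contradicts (1.3).

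(b) Take $u$ feasible in (1.3) with $u(0)>2Q'$. Its derivatives up to order $q$ are bounded, by (2.1). Let $0\le\chi\le1$ be smooth and compactly supported, with $\chi(0)=1$. Leibniz's rule gives $[u\chi(\cdot/R)]\le[u]+O(R^{q-\gamma})$, and the cutoff does not increase $|u|_\varrho$. Multiply by a constant slightly less than 1, and then take $R$ large. ∎

LEMMA 3. *Let $w_j(p)\ge0$ be random variables indexed by windows and jets, with $Ew_j(p)^D\le(h\zeta)^D$ for some $\zeta=\zeta_n>0$. Suppose that the families $w_j(\cdot)$ are independent within each residue class of $j$ modulo a fixed integer. Then, with probability tending to 1,*

$$\sup_{\phi\in\Sigma}\sum_jw_j(p_j(\phi))\le K\zeta\log^3n.$$

PROOF. Let $t\in[h,1]$ be a power of 2. Group the curves of $\Sigma$ by the values of $\lfloor t^{l-\gamma}\phi^{(l)}(it)\rfloor$ for $l\le q$ and $0\le i\le1/t$. There are at most $n^{K/t}$ groups. By Taylor's formula, the $l$th derivatives of two curves in a group differ by at most $Kt^{\gamma-l}$ everywhere. So a group has at most $K(t/h)^{D-1}$ jets at each $j$.

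Call $j$ *marked* for the group if one of these jets has $w_j(p)>t\zeta$. This has probability at most

$$K(t/h)^{D-1}(h/t)^D=Kh/t.$$

Let $M=\lceil t^{-1}\log^2n\rceil$. For large $n$, a residue class contains $M$ marked indices with probability at most $(K/t)^M/M!\le e^{-M}$. Sum over groups, residue classes and $t$. With probability tending to 1,

$$\#\{j:w_j(p_j(\phi))>t\zeta\}\le Kt^{-1}\log^2n\quad\text{for all }\phi\text{ and }t.$$

There are $O(h^{-D})$ weights in all, so with probability $1-O(\log^{-D}n)$ none exceeds $\zeta\log n$.

Now sum along any curve. Weights at most $2h\zeta$ contribute $O(\zeta)$. Each of the $O(\log n)$ ranges $(t\zeta,2t\zeta]$ contributes $O(\zeta\log^2n)$. Weights above $\zeta$ contribute $O(\zeta\log^3n)$. ∎

The change of measure in the next proof is that of Shannon *et al.* (1967).

LEMMA 4. *Suppose that $F$ has a density or that $C$ is constant. Let $x_0\in[a,b]$, $\rho=\rho_{C(x_0)}$ and $\eta>0$. There are $c_0>0$ and an interval $J\subset[a,b]$ of positive length, equal to $[a,b]$ if $C$ is constant, with the following property.*

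*Fix a compactly supported $u$ with $[u]<2L$ and $u(0)>0$. Let $[\phi_0]\le(\log n)^{-1/2}$ and $\kappa+h\le\phi_0\le1-\kappa-h$. Take lenses (2.9) over $J$ along $\phi_0$, at sites $\xi_j$ at least $h\log n$ apart, with counts $N_{j\pm}$. Then for large $n$, uniformly in the design, $\phi_0$ and the sites,*

$$\mathcal R^*(X)\ge\frac{u(0)h^\gamma}2\Big[1-\exp\Big\{-c_0\sum_je^{-\eta(N_{j+}+N_{j-})}\min_s\rho(s)^{N_{j+}}\rho(1-s)^{N_{j-}}\Big\}\Big].$$

PROOF. Take independent fair signs $\sigma_j$ and put

$$\phi_\sigma(x)=\phi_0(x)+\tfrac12h^\gamma\sum_j\sigma_ju((x-\xi_j)/h).$$

Since the bumps are far apart, $[\phi_\sigma]\le[u]/2+o(1)$. So $\phi_\sigma\in\Sigma$ for large $n$. An estimator with error less than $u(0)h^\gamma/2$ recovers all the signs. The sign $\sigma_j$ affects only the observations in the $j$th lens. If $e_j$ is its Bayes error, all signs are recovered with probability at most $\prod_j(1-e_j)\le\exp(-\sum_je_j)$. It remains to bound $e_j$ from below.

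If $\rho\equiv0$, only empty lenses contribute to the sum, and for them $e_j=1/2$. So assume $\rho>0$. Let $\rho_c^M$ be the affinity with the integral restricted to $|\log(p_0/p_1)|<M$. As $M\to\infty$, it converges to $\rho_c$ uniformly in $s$. Fix $M$ with $\rho^M_{C(x_0)}>e^{-\eta/2}\rho$ on $[0,1]$.

If $F$ has a density, translation is continuous in $L^1$. Fatou's lemma along a.e. convergent subsequences then shows that $\rho_c^M(s)$ is lower semicontinuous in $(c,s)$. So under either hypothesis there is a $J$ as stated with $\rho^M_{C(x)}\ge e^{-\eta/2}\rho$ for $x\in J$.

Consider a lens with $N=N_++N_-$ points. Let $f_+,f_-$ be the joint densities of its responses under the two signs, restricted to the set where each individual log likelihood ratio is less than $M$ in absolute value. Let $s$ minimize $\Phi(s)=\int f_+^sf_-^{1-s}$ on $[0,1]$. Then

$$\Phi(s)\ge e^{-\eta N/2}\rho(s)^{N_+}\rho(1-s)^{N_-}.$$

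Under the product law $f_+^sf_-^{1-s}/\Phi(s)$, the variable $Y=\log(f_+/f_-)$ has variance at most $M^2N$. The function $\chi(y)=\max\{sy,-(1-s)y\}$ is 1-Lipschitz. The first-order condition for $s$ gives $\chi(EY)=0$, also when $s$ is an endpoint. By Jensen's inequality,

$$2e_j\ge\int\min(f_+,f_-)=\Phi(s)Ee^{-\chi(Y)}\ge\Phi(s)e^{-M\sqrt N}.$$

Since $M\sqrt N\le\eta N/2+M^2/(2\eta)$, we may take $c_0=\frac12e^{-M^2/(2\eta)}$. ∎

PROOF OF THEOREM 2.1. Note that $d\ge(\pi n)^{-1/2}$. Put $\Psi(v)=E\arctan(v+\varepsilon_1)$. Its derivative is at most 1, and is bounded away from zero on bounded sets, uniformly over $\mathcal M_k$. Hence

$$J_x=|\Psi(g(x,\phi(x))+C(x))-\Psi(g(x,\phi(x)))|$$

is bounded away from zero.

The design points in a pair of rows are distinct. Their vertical distances from the line of slope $\beta$ through $(\bar x,y)$ lie between $2(1+|\beta|)d$ and $4(1+|\beta|)d$. There are polynomially many possible rows and nearest-point sets, each with at least $m$ points. Apply Hoeffding's inequality to any fixed finite family of bounded functions of the responses. With probability $1-o(n^{-2})$, all their averages over these sets are within $(\log n)^{-1/4}$ of their means. We work on this event.

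Take $(y,\beta)$ nearest to $(\phi(\bar x),\phi'(\bar x))$. Along the rows, the line is within $O((md)^{\min(\gamma,2)}+1/n)=o(d)$ of the curve. The rows therefore lie on opposite sides, and their means differ by $J_x+o(1)$ in absolute value. So the means of the maximizing pair of rows differ by at least $J_x-o(1)$.

That pair has diameter $o(1)$. It must have points on both sides of the curve, and so lies within $o(1)$ of $(x,\phi(x))$. Its means thus differ by $J_x|\pi_+-\pi_-|+o(1)$, where $\pi_\pm$ are the proportions of the two rows above the curve. It follows that for all but $o(m)$ values of $t$, the two design points with index $t$ are on opposite sides.

Choose one such $t\le-m/2$ and one such $t\ge m/2$. The curve crosses both segments joining the paired points. So it is within $4(1+|\tilde\beta|)d$ of the fitted line at two abscissae $x'<x<x''$, with $md\le x''-x'\le8md$. The mean value theorem gives

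$$|\tilde\beta-\phi'(x)|\le8(1+|\tilde\beta|)/m+o(1),$$

so $\tilde\beta=\phi'(x)+o(1)$. Linear interpolation between $x'$ and $x''$ gives

$$|\tilde\phi(x)-\phi(x)|\le4(1+|\tilde\beta|)d+o(d)\le\tilde r(x).$$

The $m$ design points nearest to $(\bar x,\tilde\phi(x)\mp1/\log n)$ are within $O(md)$ of that point. They are therefore on the intended side of the curve and within $o(1)$ of $(x,\phi(x))$. This proves the assertion on $\hat P_e^x$.

Finally, apply that assertion to $\arctan(\cdot-c)$ for $c$ in a fine finite grid containing 0. The two sides of the equation for $\hat C(x)$ are uniformly close to $\Psi(g+C-c)$ and $\Psi(g)$, with $g$ and $C$ evaluated on the curve. Monotonicity in $c$ and the lower bound on $\Psi'$ give $|\hat C(x)-C(x)|\le\delta$. ∎
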